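# Power Loss and Optimal Tests under Finite Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple hypothesis is tested against contiguous one-sided alternatives on the basis of an inhomogeneous Poisson process or an i.i.d. sample. No derivative is assumed beyond the first one in quadratic mean. We obtain a formula of Lévy–Khintchine type for the power loss of tests based on sums, prove that an explicit family of such tests is asymptotically complete among all tests, and find the minimax power loss. As an application, the likelihood ratio test for the origin of a gamma density with shape between 2 and 4 is beaten at every local alternative.

## 1 Introduction

Let $X=\{x_i\}$ be the points of a Poisson process with intensity $S_\vartheta$, or a sample of size $N$ with density $S_\vartheta/N$. The model depends on an index $n\to\infty$. We test
$$\mathcal H_0:\ \vartheta=0\qquad\text{against}\qquad \mathcal H_1:\ \vartheta>0$$
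at size $\alpha\in(0,1)$. Write $\mathcal N$ and $\mathrm n$ for the standard Gaussian distribution function and density, and put $z=\mathcal N^{-1}(1-\alpha)$. If $\tilde\phi$ is the Neyman–Pearson test against $\vartheta$, the *power loss* of a test $\phi$ is
$$R_n(\vartheta,\phi)=\mathbf E_\vartheta\tilde\phi-\mathbf E_\vartheta\phi .$$
Consider local alternatives $\vartheta=\varphi_nu$, where $\varphi_n^{-2}$ is the Fisher information. In regular models $R_n\to0$ for the score test, the likelihood ratio test and many others (see [6]). To choose among them one must know how large $R_n$ is and how small it can be made.

For smooth i.i.d. models both answers are classical. The loss has order $1/n$ and is proportional to the square of Efron's curvature [7]. The Neyman–Pearson tests form an asymptotically complete class (Pfanzagl [11], see also [12]). The likelihood ratio test has loss $o(1/n)$ at $u=z$ (see [9]). For smooth Poisson intensities, Fazli [8] showed that the score test loses $u^3\mathrm n(u-z)J_n/8$, where $J_n$ is a squared curvature. These results rest on Edgeworth expansions.

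Another approach goes back to Bickel, Chibisov and van Zwet [4], and was developed by Chibisov [5] and Bening [1]. It expresses the loss through a limiting conditional variance of the difference between the test statistic and the log-likelihood ratio. Bening and Korolev [2, 3] extended it to other rates and to statistics violating Cramér's condition, which covers the Laplace distribution.

Under finite Fisher information alone, neither the conditional variance formula nor Pfanzagl's complete class survives, as Example 2 will show. The object of this work is to find what replaces them.

* Theorem 1 expresses the loss of a test based on $\sum f(x_i)$ as the integral of an explicit cost per point. As in the Lévy–Khintchine formula, the many small contributions add up to a variance, while rare large ones produce a non-quadratic term.
* Theorem 2 shows that *every* test is dominated, to the same accuracy, by such a test, with $f(x)$ solving one scalar equation. It also gives the minimax loss.
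* Theorem 3 exhibits a classical model with finite information in which the likelihood ratio test is beaten at every $u>0$, by a margin of larger order than $1/n$.

We start from the Neyman–Pearson identity used in [4, 5], and smooth as in Stone's local limit theorem [15]. Theorems 1 and 2 are uniform for $u$ in compact subsets of $(0,\infty)$. They do not evaluate losses of order $1/n$ when the score is lattice.

## 2 Preliminaries

For each $n$ the points lie in a $\sigma$-finite measure space $\mathbb A_n$. Integrals written without a differential are taken over this space. The alternatives form a compact set $\Theta_n$. The functions $S_0$ and $S_\vartheta$ are integrable, and $S_\vartheta$ is jointly measurable and $L^1$-continuous on $\Theta_n$. Their supports may differ. We treat two models together:

* **Model P:** a Poisson process with intensity $S_\vartheta$. Here we put $1/N=0$.
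* **Model I:** an unordered sample of size $N=N_n\to\infty$ with density $S_\vartheta/N$.

Let $g=g_\vartheta=\ln(S_\vartheta/S_0)\in[-\infty,\infty]$. The likelihood ratio $Z_\vartheta$ is a constant multiple of $\prod e^{g(x_i)}$. Put
$$\|w\|^2=\int|w|^2S_0,\qquad I(w)=\sum w(x_i)-\int wS_0,\qquad \lambda_u=e^{uz-u^2/2}=\frac{\mathrm n(u-z)}{\mathrm n(z)} .$$
The symbols $\mathbf P,\mathbf E$ without subscript refer to $\mathcal H_0$. Thus $\mathbf EI(w)^2=\|w\|^2-N^{-1}(\int wS_0)^2$. Constants $C$ do not depend on $n$.

Let $X'$ be a copy of $X$ in Model P, and a sample of size $N-1$ in Model I. Write $X'+x$ for $X'$ with the point $x$ added. In both models we have Mecke's formula
$$\mathbf E_\vartheta\sum_iF(x_i,X)=\int S_\vartheta(x)\,\mathbf E_\vartheta F(x,X'+x).\tag{1}$$

We use two conditions.

$\mathcal C_1$. *There are a constant $K\ge1$, positive numbers $\delta=\delta_n\to0$, continuous functions $u=u_n(\vartheta)\in[1/K,K]$, and functions $h=h_n$ such that $|h|\le K$, $\|h\|\to1$, $\int_{|h|>\epsilon}h^2S_0\to0$ for every $\epsilon>0$, and*
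$$\sup_{\vartheta\in\Theta_n}\int\left(\sqrt{S_\vartheta}-e^{uh/2}\sqrt{S_0}\right)^2=O(\delta^2).$$

$\mathcal C_2$. *With $V_w(t)=\mathbf E|I(e^{itw}-1)|^2$, for every $M>0$,*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\int_{A\le t\le M/\delta}e^{-V_h(t)/8}\,dt=0 .$$

So $\delta$ bounds the Hellinger distance from an exponential family. All our remainders will be $o(\delta^2)$. The first lemma shows that every model differentiable in quadratic mean satisfies both conditions for a suitable $\delta$.

**Lemma 1.** *Let $S_\vartheta=ns_\vartheta$, with $N=n$ in Model I. Suppose that $\sqrt{s_\vartheta}=(1+\vartheta\ell/2)\sqrt{s_0}+o(\vartheta)$ in $L^2$, where $\mathcal I=\int\ell^2s_0\in(0,\infty)$. Let $\varphi_n=(n\mathcal I)^{-1/2}$ and $\Theta_n=\varphi_n\mathbb U$, with $\mathbb U\subset(0,\infty)$ compact.*

*(a) Condition $\mathcal C_1$ holds with $u=\vartheta/\varphi_n$, with $h$ equal to $\varphi_n\ell$ clipped to $[-1,1]$, and with any $\delta$ tending to zero slowly enough.*

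*(b) For any $h$ with $\|h-\varphi_n\ell\|\to0$, condition $\mathcal C_2$ holds if $n\delta^2\to\infty$. It also holds if $\liminf n\delta^2>0$ and $\ell$ is non-lattice.*

**Lemma 2.** *Under $\mathcal C_1$ the following hold for $X$ and for $X'$.*

*(a) We have $N^{-1}(\int hS_0)^2\to0$, the variable $I(h)$ is asymptotically standard Gaussian, and $\sup_\vartheta\mathbf E|Z_\vartheta-e^{uI(h)-u^2/2}|\to0$.*

*(b) If $\sup|w|+\|w\|=O(1)$, then $\mathcal E=e^{|I(w)|}$ has bounded moments of every order, and for every function $d$*
$$\mathbf E\,\mathcal E\sum|d(x_i)|\le C\!\int|d|S_0,\quad \mathbf E\,\mathcal EI(d)^2\le C\|d\|^2,\quad \mathbf E\,\mathcal EI(d)^4\le C\Big(\|d\|^4+\!\int d^4S_0\Big).$$

The next lemma takes the place of the Edgeworth expansion. Let $\xi$ be independent of the data, with density proportional to $(\sin y/y)^6$. It has four moments, and its characteristic function vanishes outside $[-6,6]$.

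**Lemma 3.** *Under $\mathcal C_1,\mathcal C_2$ there are positive $\kappa=\kappa_n\to0$ with the following property. Let $k$ be the density of $\zeta=\kappa\delta\xi$, and put $q_j(y)=\mathbf E[I(d)^jk(y-I(w))]$ and $\gamma=\int dhS_0$. For every $C_0$, uniformly in $y$ and in real functions $w,d$ with $\|w-h\|+\|d\|\le C_0\delta$,*
$$q_0(y)=\mathrm n(y)+o(1),\qquad q_1(y)=\gamma y\,\mathrm n(y)+o(\delta),$$
$$q_2(y)=\int d^2\,\mathrm n(y-w)S_0+\Big[\gamma^2(y^2-1)-\frac1N\Big(\int dS_0\Big)^2\Big]\mathrm n(y)+o(\delta^2).$$
*If moreover $D=I(d)-m$ with a constant $|m|\le C_0\delta$, then for all $r\ge0$ and $0<\epsilon\le1$*
$$\mathbf E\big[\delta^2+D^2;\ |I(w)-y|\le r\big]\le C\delta^2(r+\kappa\delta),\tag{2}$$
$$\mathbf E\big[|D|;\ |I(w)+\zeta-y|\le\epsilon|D|\big]\le C\epsilon\delta^2.\tag{3}$$

**Lemma 4.** *Let $\tau\ge-1$ and $\|\sqrt{1+\tau}-1\|\le C_0\delta$. Put $\tau'=\tau1\{\tau\le1\}$ and $\tau''=\tau-\tau'$. Then $\|\tau'\|=O(\delta)$ and $\int\tau''S_0=O(\delta^2)$. A positive constant multiple $M$ of $\prod(1+\tau(x_i))$ satisfies*
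$$M=1+I(\tau)+W'+W'',\qquad \mathbf EW'^2=O(\delta^4),\quad\mathbf E|W''|=O(\delta^3).$$
*All the bounds are uniform in $\tau$.*

The four lemmas are proved in the Appendix.

## 3 Power Loss

We call a sequence of functions $f=f_n:\mathbb A_n\to[-\infty,\infty]$ an *efficient kernel* if
$$\int\min\{1,(f-h)^2\}S_0=O(\delta^2).$$
The *additive test* $\phi_f$ rejects when $\sum f(x_i)$ is above a threshold and accepts when it is below. It is arbitrary when the sum equals the threshold or is undefined. Its size is required to be $\alpha+o(\delta^2)$; randomization gives size exactly $\alpha$.

For $a,b\ge0$ and $y\in[-\infty,\infty]$ define
$$\Psi_u(y;a,b)=\sup_tH(t)-H(y),\qquad H(t)=b\,\mathcal N(t+u-z)-a\lambda_u\,\mathcal N(t-z).$$
This is the cost of giving weight $y$ to a point where the two intensities are $a$ and $b$. The supremum is attained at $y_0=u^{-1}\ln(b/a)$, and for $a,b>0$
$$\Psi_u(y;a,b)=\lambda_u\int_{y_0}^y(a-be^{-ut})\,\mathrm n(t-z)\,dt.\tag{4}$$
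Hence $\Psi_u\le C(a+b)\min\{1,(y-y_0)^2\}$, and for $|y-y_0|\le1$
$$\Psi_u(y;a,b)=\tfrac12u\lambda_u\,a\,(y-y_0)^2\big[\mathrm n(y-z)+O(|y-y_0|)\big].\tag{5}$$
Let $\bar d$ equal $f-g/u$ where this difference is defined and lies in $[-1,1]$, and $0$ elsewhere. Put
$$L_n(\vartheta,f)=\int\Psi_u(f;S_0,S_\vartheta)-\frac{u\,\mathrm n(u-z)}2\left[\Big(\int\bar d\,hS_0\Big)^2+\frac1N\Big(\int\bar d\,S_0\Big)^2\right].\tag{6}$$
The bracket reflects that rescaling $f$, or adding a constant to it in Model I, does not change the test.

**Theorem 1.** *Let $\mathcal C_1,\mathcal C_2$ hold and let $f$ be an efficient kernel. Then, uniformly in $\vartheta\in\Theta_n$,*
$$R_n(\vartheta,\phi_f)=L_n(\vartheta,f)+o(\delta^2),\qquad L_n(\vartheta,f)=O(\delta^2).$$

We prove a stronger statement, which will also apply to Bayes tests. Let $f^\circ=f$ where $|f-h|\le1$, and $f^\circ=h$ elsewhere. Call a random variable *negligible* if it has the form
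$$W=|I(e_1)|+\sum e_2(x_i)+W_1+W_2,$$
where $e_2,W_1,W_2\ge0$ and
$$\|e_1\|=o(\delta),\quad \int e_2S_0=o(\delta^2),\quad \mathbf EW_1^2=O(\delta^4),\quad \mathbf EW_2=O(\delta^3).$$

**Proposition 1.** *Theorem 1 remains true with $\phi_f$ replaced by any tests $\psi$ of size $\alpha+o(\delta^2)$ having the following two properties.*

*(A) There are numbers $c$ and a negligible $W$ such that, $\mathbf P$-a.s., $\psi=1\{I(f^\circ)>c\}$ whenever $f=f^\circ$ at all points of $X$ and $\min\{1,|I(f^\circ)-c|\}>W$.*

*(B) Uniformly in $x$ outside a null set, $\mathbf E|\psi(X'+x)-1\{I(h)+f(x)>z\}|\to0$, where $I(h)$ is computed from $X'$.*

The test $\phi_f$ satisfies (A) with $W=0$. We have $\|f^\circ-h\|=O(\delta)$, and $f=f^\circ$ at all points with probability $1-O(\delta^2)$. The size condition therefore forces $c\to z$, and (B) follows. So Theorem 1 is a special case.

**Proof of Proposition 1.** It suffices to treat an arbitrary sequence $\vartheta=\vartheta_n$. Let $\lambda$ be the threshold of $\tilde\phi$. By Lemma 2, $\lambda=\lambda_u+o(1)$. We have
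$$R_n(\vartheta,\psi)=\int(\tilde\phi-\psi)(d\mathbf P_\vartheta-\lambda\,d\mathbf P)+\lambda(\alpha-\mathbf E\psi).\tag{7}$$
The integrand is nonnegative, and the last term is $o(\delta^2)$.

*Step 1. Exceptional points.* Let $\eta=\eta_n\to0$ with $\eta\ge\delta^{1/4}$, and put
$$B=\{S_0=0\}\cup\{|f-h|>\eta\}\cup\{|g/u-h|>\eta\}.$$
By $\mathcal C_1$, the kernel $g/u$ is efficient. Also $S_\vartheta\le2(\sqrt{S_\vartheta}-e^{uh/2}\sqrt{S_0})^2+CS_0$. Hence
$$\int_B(S_0+S_\vartheta)=O(\delta^2/\eta^2)=O(\delta^{3/2}).\tag{8}$$
Configurations with at least two points in $B$ thus contribute $O(\delta^3)$ to (7). By (1), those with exactly one contribute
$$\int_B\mathbf E\Big[\big(S_\vartheta(x)Z_\vartheta(X')-\lambda S_0(x)\big)(\tilde\phi-\psi)(X'+x);\ X'(B)=0\Big].\tag{9}$$

By Lemma 2(a), $\tilde\phi$ satisfies (B) with kernel $g/u$ wherever $S_0+S_\vartheta>0$. For a standard Gaussian variable $\nu$,
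$$\mathbf E\big[be^{u\nu-u^2/2}-a\lambda_u;\ \nu+t>z\big]=H(t).$$
The variables $Z_\vartheta(X')$ are uniformly integrable by Lemma 2. So the integrand of (9) differs from $\Psi_u(f;S_0,S_\vartheta)$ by at most $\epsilon_n(S_0+S_\vartheta)$, where $\epsilon_n\to0$ depends neither on $x$ nor on the choice of $\eta$. Choose $\eta$ so that $\epsilon_n/\eta^2\to0$. Then (9) equals $\int_B\Psi_u(f;S_0,S_\vartheta)+o(\delta^2)$.

It remains to treat the event $\Omega=\{X(B)=0\}$. Put $w_0=g/u$ and $w_1=f$ off $B$, and $w_0=w_1=h$ on $B$. Let $d=w_1-w_0$. Then $|w_j-h|\le\eta$ and $\|w_j-h\|=O(\delta)$. There are constants $c_0,c_1$ such that on $\Omega$
$$Z_\vartheta=\lambda e^{u(I(w_0)-c_0)},\qquad I(f^\circ)-c=I(w_1)-c_1 .$$
The size conditions give $c_0,c_1\to z$. Define, on the whole sample space,
$$Y_0=I(w_0)-c_0,\quad Y=Y_0+\zeta,\quad T=I(w_1)-c_1+\zeta,\quad D=T-Y=I(d)-m,$$
where $m=c_1-c_0$. The contribution of $\Omega$ to (7) is
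$$\lambda\,\mathbf E\big[(e^{uY_0}-1)(1\{Y_0>0\}-\psi);\ \Omega\big].\tag{10}$$

*Step 2. Comparison of $\psi$ with $1\{T>0\}$.* Conditioning on $\zeta$ and using (2) gives
$$\mathbf E[|\zeta|;\ |T|\le5|\zeta|]+\mathbf E[|\zeta|;\ |Y_0|\le|\zeta|]=o(\delta^2).\tag{11}$$
Let $\chi=|\psi-1\{T>0\}|1_\Omega$. We claim that
$$\mathbf E[e^{u|Y_0|}\chi;\ |T|>1]+\mathbf E[|T|\chi;\ |T|\le1]=o(\delta^2).\tag{12}$$
If $\chi\ne0$, then (A) gives $\min\{1,|T|\}\le W+|\zeta|$. So let $W_*$ be five times any one of the five summands of $W+|\zeta|$. It is enough to show that $\mathbf E[e^{u|Y_0|};W_*\ge1]$ and $\mathbf E[|T|;|T|\le W_*]$ are $o(\delta^2)$.

For the first expectation, use Markov's inequality and Lemma 2(b) for the summands involving $e_1,e_2,\zeta$. For $W_1,W_2$, use $\mathbf P(W_*\ge1)=O(\delta^3)$ and Hölder's inequality. The second expectation is handled as follows.

* For $\sum e_2(x_i)$ and $W_2$, it is at most $\mathbf EW_*$.
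* For $|\zeta|$, use (11).
* For $|I(e_1)|$, write $5e_1=\epsilon e$ with $\|e\|\le\delta$ and $\epsilon\to0$, and use (3).
* For $W_1$, it is at most $Cr^2+\mathbf EW_*^2/r$, because $T$ has a bounded density. Take $r=\delta^{4/3}$.

This proves (12). It follows that $\mathbf E\chi\le C\epsilon\delta+o(\delta^2)/(\epsilon\delta)$ for every $\epsilon>0$. Hence $\mathbf E\chi=o(\delta)$.

*Step 3. The main term.* By Step 2, (2) and (8), both $\mathbf P(T>0)$ and $\mathbf P(Y>0)$ equal $\alpha+o(\delta)$. Evaluate the functions $q_j$ of Lemma 3 at $w=w_0+sd$ and $y=c_0+sm$. Differentiating $\mathbf P(Y+sD>0)$ in $s$ gives
$$o(\delta)=\int_0^1(q_1-mq_0)\,ds .$$
Therefore $m=\gamma z+o(\delta)$, where $\gamma=\int dhS_0=O(\delta)$. Integrating first over $\zeta$, we now obtain
$$\begin{aligned}\mathbf E\,Y(1\{Y>0\}-1\{T>0\})&=\mathbf E\int_0^{-D}y\,k(y-Y_0)\,dy=\int_0^1s\,(q_2-2mq_1+m^2q_0)\,ds\\&=\frac12\int d^2\,\mathrm n(z-h)S_0-\frac{\mathrm n(z)}2\Big[\gamma^2+\frac1N\Big(\int dS_0\Big)^2\Big]+o(\delta^2).\end{aligned}\tag{13}$$

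*Step 4. The remainders.* We show that (10) equals $\lambda u$ times (13), up to $o(\delta^2)$. Since $|d|\le2\eta$, Lemma 2(b) gives
$$\mathbf E\,e^{u|Y_0|}(D^4+\zeta^4)=o(\delta^2).\tag{14}$$

First replace $\psi$ by $1\{T>0\}$ in (10). The error is at most $\lambda\mathbf E|e^{uY_0}-1|\chi$. The part where $|T|>1$ is covered by (12). On $|T|\le1$ we have, for $0<\epsilon\le1$,
$$|e^{uY_0}-1|\le C(|T|+|D|+|\zeta|)+e^{u|Y_0|}(D^4+\zeta^4),$$
$$|D|\le|T|/\epsilon+|D|1\{|T|\le\epsilon|D|\},\qquad|\zeta|\le|T|+|\zeta|1\{|T|\le|\zeta|\}.$$
By (3), (11), (12) and (14), the error is at most $C\epsilon\delta^2+o(\delta^2)$ for each $\epsilon$. So it is $o(\delta^2)$.

Next remove the restriction to $\Omega$. The variable $\Xi=1\{Y_0>0\}-1\{T>0\}$ vanishes unless $|Y_0|\le|D|+|\zeta|$. The error is therefore at most $C\,\mathbf E[(|D|+|\zeta|)e^{u|Y_0|}X(B)]$. Adding a point of $B$ leaves $D$ unchanged and moves $Y_0$ by at most $K$. So (1), (8) and Lemma 2(b) bound the error by $O(\delta^{5/2})$.

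We are left with $\lambda\mathbf E(e^{uY_0}-1)\Xi$. The nonnegative variable $Y_0\Xi$ differs from $Y(1\{Y>0\}-1\{T>0\})$ by at most
$$|\zeta|1\{|Y_0|\le|\zeta|\}+|\zeta|1\{|Y|\le|D|\}.$$
This has mean $o(\delta^2)$. Indeed, (11) covers the first term, and summing (2) over intervals of length $\delta$ gives
$$\mathbf P(|Y|\le|D|\mid\zeta)\le\mathbf E\Big[\frac{\delta^2+D^2}{\delta^2+Y^2}\Bigm|\zeta\Big]\le C\delta .$$
So $\mathbf EY_0\Xi$ equals (13) up to $o(\delta^2)$, and in particular it is $O(\delta^2)$. Finally, separating $|Y_0|\le\epsilon$ from $|Y_0|>\epsilon$,
$$|e^{uY_0}-1-uY_0||\Xi|\le C\epsilon\,Y_0\Xi+C\epsilon^{-2}e^{u|Y_0|}(D^4+\zeta^4).$$
By (14), we may replace $e^{uY_0}-1$ by $uY_0$, as required.

*Step 5. Conclusion.* By (5), $\lambda u$ times the first term of (13) equals $\int_{B^c}\Psi_u(f;S_0,S_\vartheta)+o(\delta^2)$. We have $\bar d-d=\bar d1_B$ and $\|\bar d\|=O(\delta)$. By (8) and the Cauchy–Schwarz inequality, $d$ may therefore be replaced by $\bar d$ in the bracket of (13). Adding (9) gives (6). The bound $L_n=O(\delta^2)$ follows from (5) and from the first estimate in (8), taken with $\eta=1/2$. ∎

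When only points with small $f$ and $g$ matter, (5) turns (6) into $\frac12u\,\mathrm n(u-z)$ times the residual variance of $I(\bar d)$ after regression on $I(h)$. This is the conditional variance formula. For the score test in a smooth Poisson model, $\bar d$ is to first order $-\frac12u\varphi_n^2\partial_\vartheta^2\ln S_\vartheta$, which gives the formula of [8].

**Example 1 (Cusp).** Let $S_\vartheta(x)=ns(x+\vartheta)$ on a circle, with $\Theta_n$ as in Lemma 1. Suppose that $\ln s$ is $C^2$ away from the origin and that $\ln s(x)-a|x|^p$ is $C^2$ near it, where $a\ne0$ and $1/2<p<3/2$. For the score kernel $f=\varphi_n(\ln s)'$, near the origin,
$$g/u-f=a(\varphi_nu)^pu^{-1}\varrho\big(x/(\varphi_nu)\big)+O(\varphi_n^2),\qquad \varrho(t)=|t+1|^p-|t|^p-p\,\mathrm{sgn}(t)|t|^{p-1}.$$
Elsewhere the difference is $O(\varphi_n^2)$. Since $\varrho\in L^2(\mathbb R)$ and $\sup|g|\to0$, both conditions hold with $h$ as in Lemma 1(a) and $\delta^2=n\varphi_n^{2p+1}\asymp n^{1/2-p}$.

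The norm of $\bar d/\delta$ concentrates on the sets $|x|\le A\varphi_n$ with $A$ large. On these sets the norms of $h$ and of the constant $N^{-1/2}$ tend to zero, so the bracket in (6) is $o(\delta^2)$. Dominated convergence gives
$$\delta^{-2}R_n(\varphi_nu,\phi_f)\to\tfrac12a^2s(0)\,u^{2p}\,\mathrm n(u-z)\int_{\mathbb R}\varrho^2\,dt .$$
For the Laplace density on the line, the same computation gives $R_n\sim u^2\mathrm n(u-z)/(3\sqrt n)$. This is the case treated in [2].

**Example 2 (Gamma pulse).** Let $S_\vartheta(x)=ns(x+\vartheta)$ on $\mathbb R$, where
$$s(x)=x_+^pe^{-x}/\Gamma(p+1),\qquad 1<p<3 .$$
The score is $\ell=p/x-1$, and $\mathcal I=1/(p-1)$ is finite. Put $x=\varphi_nt$, $\vartheta=\varphi_nu$ and
$$\delta^2=\frac{n\varphi_n^{p+1}}{\Gamma(p+1)}\asymp n^{-(p-1)/2},\qquad G_u(t)=\frac pu\ln\Big(1+\frac ut\Big),\qquad h=\frac pt1\{t>1\}-\varphi_n .$$
Then $S_\vartheta\,dx=\delta^2(t+u)_+^pe^{-\varphi_n(t+u)}dt$, and $g/u=G_u(t)-\varphi_n$ for $t>0$. The integral in $\mathcal C_1$ is at most $\delta^2$ times the integral of a bounded function that vanishes for $t<-u$ and is $O(t^{p-4})$ at infinity. Also $\|h-\varphi_n\ell\|=O(\delta)$ and $n\delta^2\to\infty$. So both conditions hold.

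Take $f=F(t)-\varphi_n$, where $F=+\infty$ for $t\le0$ and $F(t)=p/t+O(t^{-2})$ as $t\to\infty$. This kernel is efficient, and the bracket in (6) is negligible as in Example 1. By dominated convergence,
$$\delta^{-2}R_n(\varphi_nu,\phi_f)\to r_F(u)=\int_0^\infty\Psi_u\big(F(t);t^p,(t+u)^p\big)\,dt.\tag{15}$$

For the score test $F=p/t$, and $r_F(u)>0$. On the other hand,
$$\int\min\{1,\delta^{-2}(f-g/u)^2\}S_0\le\int_0^\infty\min\{\delta^2,(F-G_u)^2\}\,t^p\,dt\to0 .$$
Hence $u\sum f(x_i)-\ln Z_\vartheta$, suitably centered, is $o_{\mathbf P}(\delta)$. The conditional variance formula would give the limit zero in (15). The entire loss comes from rare points.

## 4 Minimal Power Loss

Let $Q$ be a probability measure on $\Theta_n$. Let $\pi$ be the probability measure proportional to $\mathrm n(u-z)Q(d\vartheta)$. Define $f_Q(x)$ as the unique solution of
$$\int_{\Theta_n}S_\vartheta(x)\,e^{-uf_Q(x)}\,\pi(d\vartheta)=S_0(x).\tag{16}$$
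We set $f_Q=+\infty$ where $S_0=0$, and $f_Q=-\infty$ where $\int S_\vartheta\,Q(d\vartheta)=0<S_0$.

A *Bayes test* for $Q$ is a test of size $\alpha$ that rejects if some $S_0(x_i)=0$, and otherwise compares $\int Z_\vartheta\,Q(d\vartheta)$ with a threshold. The minimax power loss over all tests is
$$\rho_n=\inf_{\mathbf E\phi\le\alpha}\ \sup_{\vartheta\in\Theta_n}R_n(\vartheta,\phi).$$

**Theorem 2.** *Let $\mathcal C_1,\mathcal C_2$ hold.*

*(a) For any sequence $Q=Q_n$, the kernel $f_Q$ is efficient. Every Bayes test for $Q$ has the same power as $\phi_{f_Q}$ up to $o(\delta^2)$, uniformly on $\Theta_n$.*

*(b) For any tests $\phi$ with $\mathbf E\phi\le\alpha+o(\delta^2)$, there are $Q=Q_n$ such that*
$$\mathbf E_\vartheta\phi_{f_Q}\ge\mathbf E_\vartheta\phi-o(\delta^2)\qquad\text{uniformly on }\Theta_n .$$

*(c) The minimax power loss satisfies*
$$\rho_n=\inf_Q\sup_\vartheta L_n(\vartheta,f_Q)+o(\delta^2)=\sup_Q\int L_n(\vartheta,f_Q)\,Q(d\vartheta)+o(\delta^2).$$

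**Proof.** (a) Write $f=f_Q$. On $\{S_0>0\}$ put $\sigma=\int e^{g_\vartheta-uh}\pi(d\vartheta)$. The function $(\sqrt\sigma-1)^2$ is convex in $\sigma$, so $\mathcal C_1$ gives $\|\sqrt\sigma-1\|=O(\delta)$. Equation (16) gives $|f-h|\le K|\ln\sigma|$. Hence $f$ is efficient.

Let $\psi$ be a Bayes test with threshold $\lambda$. By Lemma 2(a), $\lambda=\int\lambda_uQ(d\vartheta)+o(1)$. It suffices to verify (A) and (B) for $\psi$.

*Property (B).* If $f(x)=\pm\infty$, then $\psi(X'+x)$ is a.s. equal to $1$ or $0$, as required. Otherwise let $\bar S(x)=\int S_\vartheta(x)Q(d\vartheta)$ and $Q_x(d\vartheta)=S_\vartheta(x)Q(d\vartheta)/\bar S(x)$. The test compares $\int Z_\vartheta(X')\,dQ_x$ with $\lambda S_0(x)/\bar S(x)$.

Put $\Phi_x(y)=\int e^{uy-u^2/2}dQ_x$. By Lemma 2(a), the first quantity is $\Phi_x(I(h))+o(1)$ in $L^1$, uniformly in $x$. By (16), the second is $(1+o(1))\Phi_x(z-f(x))$. Since $\Phi_x(0)\ge e^{-K^2/2}$ and $(\ln\Phi_x)'\in[1/K,K]$, property (B) follows.

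*Property (A).* Let $\tau_\vartheta=e^{g_\vartheta-uf}-1$ where $S_0>0$ and $f=f^\circ$, and let $\tau_\vartheta=0$ elsewhere. By $\mathcal C_1$ and the efficiency of $f$, Lemma 4 applies uniformly in $\vartheta$ and yields variables $M_\vartheta$. The purpose of (16) is that
$$\int\tau_\vartheta(x)\,\pi(d\vartheta)=0\qquad\text{for every }x.\tag{17}$$

When $f=f^\circ$ at all points, $Z_\vartheta=a_\vartheta e^{uI(f^\circ)}M_\vartheta$ a.s., with constants $a_\vartheta$. Since $M_\vartheta\to1$ in probability, Lemma 2(a) gives $a_\vartheta=e^{-u^2/2}(1+o(1))$ uniformly. Choose $c$ so that
$$\pi'(d\vartheta)=\lambda^{-1}a_\vartheta e^{uc}\,Q(d\vartheta)$$
is a probability measure. Then $c\to z$, and $\pi'-\pi\to0$ in total variation. By (17), the variable $\bar M=\int M_\vartheta\,d\pi'$ satisfies
$$\bar M-1=I\Big(\int\tau'_\vartheta\,d(\pi'-\pi)\Big)+I\Big(\int\tau''_\vartheta\,d(\pi'-\pi)\Big)+\int W'_\vartheta\,d\pi'+\int W''_\vartheta\,d\pi' .$$
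The argument of the first $I$ has norm $o(\delta)$. That of the second has $L^1(S_0)$ norm $o(\delta^2)$, and its centering constant can be put into $W_1$. By Minkowski's inequality, $2K|\bar M-1|\le W$ for a negligible $W$.

Suppose that $\min\{1,|I(f^\circ)-c|\}>W$. Then $|\ln\bar M|<|I(f^\circ)-c|/K$. Since $u\ge1/K$, the quantity
$$\lambda^{-1}\int Z_\vartheta\,dQ=\int e^{u(I(f^\circ)-c)}M_\vartheta\,d\pi'$$
exceeds $1$ if $I(f^\circ)>c$, and is below $1$ otherwise. This is (A), and Proposition 1 proves (a).

(b) After multiplying $\phi$ by a factor $1-o(\delta^2)$, we may assume $\mathbf E\phi\le\alpha$. We use the minimax theorem [14]: a function on a product of two compact convex sets that is affine and continuous in each variable has a saddle point. Apply it to
$$\int(\mathbf E_\vartheta\psi-\mathbf E_\vartheta\phi)\,Q(d\vartheta),$$
with the weak* topologies on the tests $\psi$ of size at most $\alpha$ and on the measures $Q$.

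The value is nonnegative, because $\psi=\phi$ is allowed. So at a saddle point, $\psi$ is at least as powerful as $\phi$ everywhere, and it maximizes the $Q$-average power. Set $\psi=1$ wherever some $S_0(x_i)=0$; this keeps the size and cannot lower the power. The average power is below $1$ for large $n$. By the Neyman–Pearson lemma, $\psi$ is then a Bayes test of size $\alpha$. Now apply (a).

(c) The remainders above are uniform in $Q$, because the sequence $Q_n$ was arbitrary. The first equality follows from (b) and Theorem 1. The second follows from (a) and the minimax theorem applied to $\int R_n(\vartheta,\psi)Q(d\vartheta)$. ∎

In a smooth model $g/u$ is close to an affine function of $u$. Linearizing (16) then gives the Neyman–Pearson kernel at $\int u^2d\pi/\int u\,d\pi$, which explains the complete class of [11].

In general the larger class is needed. In Example 2, let $Q$ charge two points $u_1<u_2$. By (4), the solution $F$ of (16) is the unique pointwise minimizer of the $Q$-average of the integrand in (15). It satisfies $F<G_{u_1}$, and $F\sim G_{u_1}$ as $t\to0$. So it differs from every $G_v$, and no Neyman–Pearson test at a fixed $v$ does as well at both points.

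Pfanzagl [10] characterized exponential families by the existence of uniformly most powerful tests. The next result is a quantitative local counterpart. It also shows that $\delta^2$ is the right scale for Theorems 1 and 2.

**Corollary 1.** *In the setting of Lemma 1, suppose that the supports coincide and that $|g_\vartheta|\le C$ for $\vartheta\in\Theta_n$. Let*
$$\Delta_n^2=\inf_w\ \sup_{\vartheta\in\Theta_n}\ \inf_{a\in\mathbb R}\ \mathbf E\,I(g_\vartheta-aw)^2$$
*be the squared distance to the nearest one-parameter exponential family through $S_0$. Suppose that $n\Delta_n^2\to\infty$, or that $\liminf n\Delta_n^2>0$ and $\ell$ is non-lattice. Then $\rho_n\asymp\Delta_n^2$.*

**Proof.** Write $|w|_*^2=\mathbf EI(w)^2$. Differentiability and boundedness give $\|g_\vartheta-\vartheta\ell\|\to0$ uniformly, so $\Delta_n\to0$. Fix $u_1\in\mathbb U$ and put $h=g_{\varphi_nu_1}/u_1$. Let $u=u_n(\vartheta)$ minimize $|g_\vartheta-uh|_*$. This function is continuous and equals $\vartheta/\varphi_n+o(1)$.

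The triangle inequality gives $|g_\vartheta-uh|_*=O(\Delta_n)$. In Model I we also have $\int gS_0=\int(g+1-e^g)S_0=O(1)$. So in both models $\|g_\vartheta-uh\|=O(\Delta_n)$. Thus $\mathcal C_1,\mathcal C_2$ hold with $\delta=\Delta_n$, and $\rho_n=O(\Delta_n^2)$.

For the lower bound, take $f=f_Q$, which is bounded. Put $d=f-g/u$ and $\gamma=\int dhS_0$. Outside a set of $S_0$-mass $o(1)$, both $f$ and $g$ tend to zero uniformly, and (5) applies. On that set $\Psi_u\ge d^2S_0/C$, and the set contributes $o(\delta^2)$ to the bracket in (6). By Bessel's inequality,
$$CL_n(\vartheta,f)\ge|d|_*^2-\gamma^2-o(\delta^2)=|(1-\gamma)f-g/u|_*^2-o(\delta^2).$$
The supremum over $\vartheta$ of the last squared seminorm is at least $\Delta_n^2/K^2$. Apply Theorem 2(c). ∎

## 5 Likelihood Ratio Test

Return to Example 2, in either model. Let $\hat\phi$ be the test of size $\alpha$ that rejects for large values of $\sup_{\vartheta\ge0}Z_\vartheta$. This statistic is infinite if some $x_i\le0$.

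**Theorem 3.** *Let $1<p<3$ and $\alpha<1/2$. There are additive tests $\phi_f$ of size $\alpha$ and a constant $c>0$ such that, for every $u>0$,*
$$\liminf_{n\to\infty}\ n^{(p-1)/2}\left(\mathbf E_{\varphi_nu}\phi_f-\mathbf E_{\varphi_nu}\hat\phi\right)\ge c\,\frac u{1+u}\,\mathrm n(u-z).$$

**Proof.** *A lower bound for the loss of $\hat\phi$.* Under $\mathcal H_0$, the function $\Lambda(v)=\ln Z_{\varphi_nv}$ is concave, vanishes at $0$, and has slope $O_{\mathbf P}(1)$ there. By Lemma 2, $\Lambda(v)-vI(h)\to-v^2/2$ in probability for each $v>0$. Pointwise convergence in probability of concave functions is locally uniform [13]. Concavity also controls small and large $v$, so the supremum converges. Hence the critical value of $\sup\Lambda$ tends to $z^2/2$.

An added point $\varphi_nt$, with $t>0$, adds the concave function $vG_v(t)-v\varphi_n$ to $\Lambda$. Moreover, $\sup_v[vy-v^2/2+vG_v(t)]-z^2/2$ has the sign of $y+F_0(t)-z$, where
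$$F_0(t)=\sup_{v>0}\Big[G_v(t)-\frac{(v-z)^2}{2v}\Big].$$
So $\hat\phi(X'+\varphi_nt)-1\{I(h)+F_0(t)>z\}\to0$ in probability. In (7), keep only the configurations with exactly one point in $B=(-\infty,A\varphi_n]$. Formula (9) and Fatou's lemma, followed by $A\to\infty$, give
$$\liminf\delta^{-2}R_n(\varphi_nu,\hat\phi)\ge r_{F_0}(u).\tag{18}$$

We have $-p/(2t^2)\le\partial_vG_v<0$ and $|\partial_tG_v|\le p/t^2$. Therefore $F_0$ is continuous and
$$0<F_0(t)-G_z(t)\le\frac{p^2z}{8t^4}.\tag{19}$$

*An improving direction.* Put
$$J(u,t)=\frac{1+u}u\left(e^{u(G_u(t)-F_0(t))}-1\right).$$
It extends continuously to $[0,\infty]\times(0,\infty)$, with $J(0,t)=p/t-F_0(t)$ and $J(\infty,t)=-1$. We claim that some continuous function $b$, compactly supported in $(0,\infty)$, satisfies
$$\int_0^\infty J(u,t)\,b(t)\,dt>0\qquad\text{for all }u\in[0,\infty].\tag{20}$$

Suppose not. Then these integrals form a subspace of $C[0,\infty]$ that misses the open cone of strictly positive functions. The Hahn–Banach theorem gives a probability measure $\mu$ on $[0,\infty]$ with $\int J(u,t)\mu(du)=0$ for all $t>0$.

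By (19), for fixed finite $u$ and $t\to\infty$,
$$J(u,t)=(1+u)\Big[-\frac{p(u-z)}{2t^2}+\frac{p(u^2-z^2)}{3t^3}+O(t^{-4})\Big].$$
For $t\ge1$ we also have, uniformly in $u$,
$$(1+u)\Big[-\frac{p(u-z)}{2t^2}-\frac C{t^3}\Big]\le J(u,t)\le\frac C{t^2}.\tag{21}$$
The lower bound uses $e^y-1\ge y$ and $G_u\ge p/t-pu/(2t^2)$. The upper bound uses $J<0$ for $u\ge z$.

Fatou's lemma for $C-t^2J$ shows that $\mu\{\infty\}=0$ and $\int(1+u)(u-z)\,d\mu\le0$. In particular $\mu$ has a second moment. Integrating the lower bound in (21) and letting $t\to\infty$ gives the reverse inequality. Hence
$$\int(1+u)(u-z)\,d\mu=0 .$$
Next apply Fatou's lemma to $t^3J+\frac12pt(1+u)(u-z)$. This function has integral zero and is at least $-C(1+u)$. We get $\int(1+u)(u^2-z^2)\,d\mu\le0$.

Together these give $\int(1+u)(u-z)^2d\mu\le0$, so $\mu$ is the point mass at $z$. But $J(z,t)<0$ by (19). This contradiction proves (20).

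*The better test.* Let
$$F_\epsilon(t)=F_0(t)+\frac{\epsilon\,b(t)}{t^p\,\mathrm n(F_0(t)-z)},$$
and define $J_\epsilon$ like $J$, with $F_\epsilon$ in place of $F_0$. By (4),
$$-\partial_\epsilon r_{F_\epsilon}(u)=\frac{u\lambda_u}{1+u}\int_0^\infty J_\epsilon(u,t)\,\frac{\mathrm n(F_\epsilon(t)-z)}{\mathrm n(F_0(t)-z)}\,b(t)\,dt .$$
For small $\epsilon$ we have $F_\epsilon>0$, so the integral is jointly continuous in $\epsilon$ and $u\in[0,\infty]$. By (20) and compactness, it is bounded below by a positive constant for all small $\epsilon$.

Fix such an $\epsilon>0$. Then $r_{F_0}(u)-r_{F_\epsilon}(u)\ge c'u\lambda_u/(1+u)$ for all $u>0$, with $c'>0$. By (19), formula (15) applies to $F_\epsilon$, extended by $+\infty$ to $t\le0$. Combining it with (18) completes the proof. ∎

## 6 Appendix

**Proof of Lemma 1.** (a) Square integrability of $\ell$ gives $\|h-\varphi_n\ell\|\to0$ and the Lindeberg condition. Hence $\|h^2\|\to0$, and $\|e^{uh/2}-1-u\varphi_n\ell/2\|\to0$ uniformly in $u$. With differentiability, this gives $\mathcal C_1$.

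(b) Write $V_{\varphi_n\ell}(t)=nv(\varphi_nt)$. The function $v$ is continuous, and $v(y)/y^2\to\mathcal I$ as $y\to0$; in Model I this uses $\int\ell s_0=0$. If $\ell$ is non-lattice, then $v(y)>0$ for $y\ne0$. Also
$$V_h^{1/2}(t)\ge V_{\varphi_n\ell}^{1/2}(t)-|t|\,\|h-\varphi_n\ell\|.$$
So in both cases, for each $M$ there is $c>0$ such that $V_h(t)\ge ct^2$ for $|t|\le M/\delta$ and all large $n$. ∎

**Proof of Lemma 2.** (b) For bounded $w$ we have $\mathbf Ee^{\pm I(w)}\le\exp(C\|w\|^2)$. Applied to multiples of $w$, this bounds the moments of $\mathcal E$.

The measure $e^{\pm I(w)}d\mathbf P$ is a bounded multiple of the law with intensity $\varsigma S_0$. Here $\varsigma=e^{\pm w}$, multiplied in Model I by a normalizing factor $1+O(N^{-1/2})$. Thus $\varsigma\le C$ and $\|\varsigma-1\|\le C$. Under this law $I(d)$ has mean $\int d(\varsigma-1)S_0=O(\|d\|)$. Its variance is at most $C\|d\|^2$, and its fourth central moment is at most $C(\|d\|^4+\int d^4S_0)$. The bounds follow.

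(a) In Model I, condition $\mathcal C_1$ gives $\|e^{uh/2}\|=\sqrt N+O(\delta)$. Since $\int(e^{uh}-1-uh)S_0=O(1)$, we get $\int hS_0=O(1+\delta\sqrt N)=o(\sqrt N)$. In both models the Lindeberg theorem now gives the asymptotic normality of $I(h)$. By (b), $\mathbf Ee^{uI(h)}=e^{u^2/2}+o(1)$.

The law with density $e^{uI(h)}/\mathbf Ee^{uI(h)}$ has intensity $e^{uh}S_0$, normalized in Model I. The normalization moves the square root of this intensity by $O(\delta)$ in $L^2$. In either model, the Hellinger distance between two laws is at most that between their intensities. So this law is within $O(\delta)$ of $\mathbf P_\vartheta$ in total variation, which proves (a).

In Model I, the sample $X'$ satisfies $\mathcal C_1$ with all intensities multiplied by $1-1/N$. The two centerings of $I(w)$ differ by at most $\|w\|/\sqrt N$. So the statements also hold for $X'$. ∎

**Proof of Lemma 3.** First fix $\kappa>0$ and $C_0$. Put $\hat q_j(t)=\mathbf EI(d)^je^{itI(w)}$. By Fourier inversion,
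$$q_j(y)=\frac1{2\pi}\int_{|t|\le6/(\kappa\delta)}e^{-ity}\,\hat q_j(t)\,\mathbf Ee^{it\zeta}\,dt .$$
Let $w^c=w-N^{-1}\int wS_0$, and define $d^c$ likewise. Put
$$a=\int d^c(e^{itw^c}-1)S_0,\qquad b=\int(d^c)^2e^{itw^c}S_0 .$$
Then $|a|\le\|d\|V_w^{1/2}(t)$ and $|b|\le\|d\|^2$. In Model P,
$$|\hat q_0|=e^{-V_w/2},\qquad\hat q_1=a\hat q_0,\qquad\hat q_2=(b+a^2)\hat q_0 .$$
In Model I put $\omega=N^{-1}\int e^{itw^c}S_0$, so that $|\omega|^2=1-V_w/N$. Then
$$\hat q_0=\omega^N,\qquad\hat q_1=a\omega^{N-1},\qquad\hat q_2=b\omega^{N-1}+(1-1/N)a^2\omega^{N-2}.$$
In both models, therefore, $|\hat q_j|\le C\delta^je^{-V_w/4}$.

Since $V_w^{1/2}\ge V_h^{1/2}-|t|\,\|w-h\|$, we have $V_w\ge V_h/2-36C_0^2/\kappa^2$ on the range of integration. By $\mathcal C_2$, the part $|t|>A$ contributes an arbitrarily small multiple of $\delta^j$ when $A$ and then $n$ are large.

For $|t|\le A$, we have $\hat q_0\to e^{-t^2/2}$ and $\omega\to1$. By Lemma 2(a), $\|w^c-h\|\to0$. The Lindeberg condition then gives $\|e^{itw^c}-1-ith\|\to0$, and hence $a=it\gamma+o(\delta)$. Expanding $(d^c)^2$ and using the Cauchy–Schwarz inequality,
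$$b=\int d^2e^{itw}S_0-\frac1N\Big(\int dS_0\Big)^2+O(\delta^2/\sqrt N).$$
Inversion gives the three expansions. They hold uniformly for each fixed $\kappa$ and $C_0$. A diagonal argument provides one sequence $\kappa_n\to0$ that works for every $C_0$.

The expansions imply $\mathbf E[(\delta^2+D^2)k(y-I(w))]\le C\delta^2$. Integrate this over an interval of half-length $r+\kappa\delta$, and use the independent event $|\xi|\le1$. This gives (2). Integrating over $\zeta$, the left side of (3) equals
$$\int_{-\epsilon}^\epsilon\mathbf E\big[D^2k\big(y+sm-I(w+sd)\big)\big]\,ds\le C\epsilon\delta^2.\qquad∎$$

**Proof of Lemma 4.** The bounds on $\tau'$ and $\tau''$ follow from $(\sqrt{1+\tau}-1)^2\asymp\min\{\tau^2,|\tau|\}$. Let $M'$ be $\prod(1+\tau'(x_i))$ divided by its mean. Let $\Pi=\prod(1+\tau''(x_i))$ and $\Sigma=\sum\tau''(x_i)$. Take
$$M=M'\Pi=M'+\Sigma+W'',\qquad W''=(M'-1)\Sigma+M'(\Pi-1-\Sigma).$$

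Put $\bar\tau=N^{-1}\int\tau'S_0=O(\delta/\sqrt N)$. Let $a=O(\delta^2)$ be the variance of $I(\tau')/(1+\bar\tau)$. Direct computation gives
$$\mathbf E\Big(M'-1-\frac{I(\tau')}{1+\bar\tau}\Big)^2=\begin{cases}e^a-1-a&\text{in Model P},\\(1+a/N)^N-1-a&\text{in Model I}.\end{cases}$$
Both are $O(\delta^4)$. Since $\Sigma=I(\tau'')+O(\delta^2)$, we obtain $M'+\Sigma=1+I(\tau)+W'$ with $\mathbf EW'^2=O(\delta^4)$.

Where $\tau''(x)\ne0$ we have $\tau'(x)=0$, and so $\mathbf E|M'(X'+x)-1|=O(\delta)$. By (1), $\mathbf E|M'-1|\Sigma=O(\delta^3)$.

Finally, the law $M'd\mathbf P$ has intensity at most $CS_0$. Under it $\Sigma$ has mean $b=O(\delta^2)$, and the nonnegative variable $\Pi-1-\Sigma$ has mean at most $e^b-1-b=O(\delta^4)$. Hence $\mathbf E|W''|=O(\delta^3)$. ∎
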